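# Data Extraction from Noisy Histograms: Exact Asymptotics and Efficient Decoding for Every Alphabet

Claude

*Autonomous unpublished manuscript*

*Abstract*—A data set of $n$ items, each in one of $d$ categories, is to be reconstructed with at most $k$ errors from non-adaptive histogram queries. An adversary perturbs each count by at most $\delta$. For two categories and $\delta=O(\sqrt k)$, the minimum number of queries $T_n^*$ was known up to a constant factor. We determine the leading constant, for every alphabet size and up to the noise level at which $T_n^*$ stops being sublinear. Put $k_0=4d\delta^2/\ln(n/\delta^2)$. If $\log n\ll\delta\ll\sqrt n$ and $(1+\epsilon)k_0\le k\le(1-\epsilon)n$, then
$$T_n^*=(2+o(1))\,\frac{n-k+k_0}{\log_2(n/\delta^2)}.$$
For tolerances below $k_0$ with $k\gg d\delta$, we determine the exponent of $T_n^*$. Both limits are approached with a randomized polynomial-time decoder. For two categories and $k\ge200\delta^2$, the leading constant is attained by explicit queries with a deterministic, nearly linear-time decoder.

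## I. Introduction

A curator who releases histograms of subsets of a data set may add noise to protect individual items. Exact reconstruction is then generally impossible. The question becomes how many queries an analyst needs to recover all but $k$ of the $n$ items when each count is off by at most $\delta$.

Chen and Wang [1] posed this question. For binary data and $k=n^\kappa$ with $0<\kappa<1$, they showed that $T_n^*=\Theta(n/\log n)$ if $\delta=O(\sqrt k)$, and that $T_n^*$ is superpolynomial if $\delta\ge k^{1/2+\epsilon}$. The best later bounds we know of are due to Li and Wang [2]. For $\delta=n^\alpha$ with $0<2\alpha\le\kappa<1$, they place $T_n^*$ asymptotically between $2$ and $8$ times $n/\log(n/\delta^2)$. Their efficiently decodable construction has constant $48$.

In this paper we close these gaps, and we allow linear tolerance and growing alphabets. The contributions are as follows.

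1) For binary data, $T_n^*=2(n-k)/(L+O(\log L))$ with $L=\log\frac{n-k}{(1+\delta)^2}\to\infty$. This persists for $\delta=o(k)$ up to $\delta^2=(1-\epsilon)\frac k8\ln\frac nk$. In particular, the constant left open in [2] is $2$.

2) For $d$ categories, the numerator $n-k$ becomes $n-k+k_0$. Items can be concealed by a shortage of queries or by the noise alone, and the two effects add. For $d\delta\ll k\le k_0$, the query complexity is $\delta^2\exp((4+o(1))d\delta^2/k)$.

3) Requiring polynomial-time decoding costs an arbitrarily small amount in the leading constant, the noise threshold and the exponent.

For achievability, we split the items into layers and decode one layer at a time. A few extra queries repair each layer before its errors can spread. To reach the noise threshold, we also query low-dimensional sketches of the data, estimate each sketch by the center of its feasible set, and round at random. For the converse, we construct large differences of data sets that the queries cannot detect.

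*Related Works:* Without noise, the constant $2$ is classical [3]–[5], and our layers follow the recursion of Chang and Weldon [6]. Combining a noiseless design with Hadamard matrices and lossless expanders is the idea of [2]. Our addition is the repair after every layer, which uses error reduction in the style of Spielman [7]. Random data and random noise are studied in [8], [9].

Reconstruction attacks originate in [10], and Hadamard queries were used for them in [11]. Their connection to discrepancy [12], together with Spencer's theorem [13], already indicates the order of the noise threshold. Our first converse iterates the pigeonhole method of [13]. The second uses potential functions of the kind found in [14], [15].

Filmus, Moran and Nesterova [16] apply Jung's theorem and midpoint responses to noisy linear queries in Euclidean space, where exponentially many queries in the dimension are needed. We use both devices, applying the first only in low dimension. The sketches come from [17], and the outer loop of our decoder is modeled on iterative hard thresholding [18].

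*Notations:* We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\circ$ for the entrywise product. The vector $[g]_\tau$ is $g$ with every coordinate clipped to $[-\tau,\tau]$. The parameters $k,\delta,d$ may depend on $n$. In statements about running time, $\delta$ and the responses are rationals with $O(\log n)$ bits.

## II. Problem Formulation

We use the non-adaptive, worst-case model of [1].

### A. Data Set, Queries, and Responses

A data set $X\in[d]^n$ is described by the indicator vectors $x^{(1)},\dots,x^{(d)}\in\{0,1\}^n$ of its categories. For $d=2$, one indicator vector $x$ suffices.

*Definition 2.1 (Distance):* The Hamming distance between data sets is
$$d_{\rm data}(X,\tilde X)=\tfrac12\sum_a\|x^{(a)}-\tilde x^{(a)}\|_0.$$

*Definition 2.2 (Admissible Response):* Let $\mathbf Q\in\{0,1\}^{T\times n}$ be a query matrix with rows $q_i^\intercal$. Real vectors $y^{(1)},\dots,y^{(d)}$ form an admissible response for $X$ if $\|y^{(a)}-\mathbf Qx^{(a)}\|_\infty\le\delta$ for all $a$.

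### B. Criteria of Data Extraction

*Definition 2.3 (Hidden Vector):* A vector $z\in\{0,\pm1\}^n$ is hidden if $\|\mathbf Qz\|_\infty\le2\delta$.

*Definition 2.4 (Optimal Query Complexity):* The matrix $\mathbf Q$ is $(k,\delta)$-recoverable if $d_{\rm data}(X,\tilde X)\le k$ whenever all the vectors $x^{(a)}-\tilde x^{(a)}$ are hidden. For an integer $0\le k<n$, the least number of rows of such a matrix is $T_n^*$.

For $d=2$, this is criterion (1) of [1]. Three observations will be used repeatedly.

- A *signed query* $\sigma^\intercal x$ with $\sigma\in\{0,\pm1\}^n$ can be answered within $2\delta$ by two ordinary queries.
- If $x-\tilde x$ is hidden, then $\mathbf Q(x+\tilde x)/2$ is admissible for both data sets. Hence a deterministic decoder with at most $k$ errors certifies $(2k,\delta)$-recoverability.
- Leaving $j$ items out of all queries adds at most $j$ to the tolerance.

## III. Main Results

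Put $L(m)=\log\frac m{(1+\delta)^2}$, and let $L_0$ be a sufficiently large absolute constant. Theorems 3.1–3.4 and Corollary 3.1 concern $d=2$.

### A. Achievability

**Theorem 3.1:** (Layered Querying) Let $\delta\ge0$ and $L=L(n)$. Put $T_0=2n/(L-9\log L)$ if $L\ge L_0$, and $T_0=4n$ otherwise. A matrix with at most $T_0$ rows can be constructed in deterministic polynomial time. It has a deterministic decoder that runs in time $n\,\mathrm{polylog}(n)$ and makes at most $100\delta^2$ errors on every admissible response. In particular, it is $(200\delta^2,\delta)$-recoverable.

The proof is in Section IV.

**Theorem 3.2:** (Efficient Decoding under Strong Noise) For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $k>0$ be real with $C_\epsilon\delta\le k\le\min\{n,200\delta^2\}$, and put $\lambda=8\delta^2/k$. There is a random matrix with at most
$$T_0+C_\epsilon\,k\ln(en/k)\,e^{(1+\epsilon)\lambda}\tag{1}$$
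rows for which both of the following hold with probability at least $0.99$.

1) The matrix is $(k,\delta)$-recoverable.

2) For every $x$ and every admissible response, a deterministic algorithm finds $\bar u\in[0,1]^n$ with $\|\bar u-x\|^2\le(1-\epsilon/400)k/2$. Randomized rounding of $\bar u$ makes at most $k$ errors, except with probability $e^{-\Omega(\epsilon^2k)}$.

For fixed $\epsilon$, sampling and decoding take time polynomial in $n$ and $e^\lambda$.

The proof is in Section V.

### B. Lower Bounds on Query Complexity

**Theorem 3.3:** (Entropy Lower Bound) If $L=L(n-k)\ge L_0$, then
$$T_n^*\ge\frac{2(n-k)}{L+5\log L}.$$

**Theorem 3.4:** (Balancing Lower Bound) For each $\epsilon\in(0,1)$ there is $c>0$ such that, if $k\ge1$ and $2\sqrt k\le\delta\le ck$, then
$$T_n^*\ge ck\,e^{(1-\epsilon)8\delta^2/k}.$$
Suppose also that $3k\le n$ and that $\mathbf Q$ has fewer rows than this bound. Then every decoder, even a randomized one, makes more than $k$ errors with probability at least $c$ on some data set and admissible response.

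Both theorems are proved in Section VI.

### C. Fundamental Limit

**Corollary 3.1:** (Binary Data) Fix $\epsilon\in(0,1)$ and suppose $L=L(n-k)\to\infty$. Assume one of the following:

- $k\ge200\delta^2$;
- $\delta=o(k)$ and $8\delta^2/k\le(1-\epsilon)\ln(n/k)$.

Then
$$T_n^*=\frac{2(n-k)}{L+O(\log L)}.$$

*Proof.* Theorem 3.3 gives the lower bound. If $k\ge200\delta^2$, leave out $k-\lfloor200\delta^2\rfloor$ items and apply Theorem 3.1 to the remaining $(n-k)(1+O(2^{-L}))$ items. Otherwise $k\le200\cdot2^{-L}n$, and we apply Theorem 3.2. The second term of (1) is then at most $C_\epsilon n\ln(en/k)(k/n)^{\epsilon^2}=o(n/L^2)$. ■

**Theorem 3.5:** (Fundamental Limit for Every Alphabet) Fix $\epsilon\in(0,1)$. Let $d=d_n\ge2$ be arbitrary, let $k\le(1-\epsilon)n$, and put
$$\lambda=\frac{4d\delta^2}k,\qquad\Lambda=\ln\frac n{\delta^2},\qquad k_0=\frac{4d\delta^2}\Lambda.$$

1) If $\lambda\le(1-\epsilon)\Lambda$, $\Lambda\to\infty$ and $\Lambda=o(\delta)$, then
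$$T_n^*=(2+o(1))\frac{n-k+k_0}{\log(n/\delta^2)}.$$

2) If $\lambda\ge\Lambda$, $\lambda\to\infty$ and $\lambda=o(\delta)$, then
$$T_n^*=\delta^2e^{(1+o(1))\lambda}.$$

In either formula, replace $o(1)$ by any positive constant. The resulting number $T$ of queries suffices for a randomized decoder that runs in time polynomial in $n$ and $T$. For every data set and admissible response, it makes at most $k$ errors with probability $1-o(1)$.

The proof is in Section VII.

*Remark 3.1:* Let $d=2$, $k=\lfloor n^\kappa\rfloor$ and $\delta^2=ck\ln n$, with $c>0$ and $0<\kappa<1$ fixed. This lies between the two regimes of [1]. If $8c<1-\kappa$, then $T_n^*\sim\frac2{1-\kappa}\frac n{\log n}$. Otherwise $T_n^*=n^{\kappa+8c+o(1)}$.

*Remark 3.2:* We do not derandomize Theorem 3.2, and the degree of its running time depends on $\epsilon$. In part 2 of Theorem 3.5, only the exponent is determined.

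## IV. Achievability via Layered Querying

In this section we prove Theorem 3.1. Suppose the items are partitioned into $M$ buckets, where $M$ is a power of two. Applying the rows of a Hadamard matrix to the bucket sums gives $M$ signed queries. Inverting the matrix recovers the sums with Euclidean error at most $2\delta$. After rounding, at most $16\delta^2$ sums are wrong.

With at most one item per bucket, this settles the case $L<L_0$. Assume from now on that $L\ge L_0$, and put $s=\lceil n/L^6\rceil$. Then $s\ge100L\delta^2$.

**Lemma 4.1:** There are at most $4n/L^3$ explicit queries whose responses turn any estimate with at most $s$ errors into one with at most $100\delta^2$ errors, in time $n\,\mathrm{polylog}(n)$.

*Proof.* We use the explicit lossless expanders of [19, Sec. 7]. For a power of two $N$ and $2\le t\le\log N$, they have $N$ left vertices of degree $D=2^{O(\log^3t)}$ and $M=N/2^t$ right vertices. Every left set $U$ with $|U|\le cM/D$ has at least $\frac{11}{12}D|U|$ neighbors, where $c>0$ is absolute. Neighbors are computable in time $\mathrm{polylog}(N)$.

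Take $n\le N<2n$ and $t=\lceil4\log L\rceil$. Then $D\le L$ and $cM/D\ge2s$. For each $i\in[D]$, bucket the items by their $i$-th neighbor and measure the bucket sums as above. This uses $2DM\le4n/L^3$ queries. By expansion, if $|U|\le2s$, then at most $D|U|/6$ pairs $(j,i)\in U\times[D]$ have $j$ sharing its $i$-th bucket with another element of $U$.

Flag a bucket if its measured parity disagrees with the current estimate. Simultaneously flip all items that have more than $D/2$ flagged buckets. Let $\mathcal E$ and $\mathcal E'$ be the error sets before and after this step, with $|\mathcal E|\le s$. Take $W\subseteq\mathcal E'$ of size $\min\{|\mathcal E'|,s\}$.

Each $j\in W$ received at least $D/2$ wrong votes. A wrong vote comes either from a collision within $W\cup\mathcal E$, or from a mismeasured bucket whose only element of $W\cup\mathcal E$ is $j$. Thus
$$\frac{|W|}2\le\frac{|W|+|\mathcal E|}6+16\delta^2.$$
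It follows that $|W|\le|\mathcal E|/2+48\delta^2<s$, so $W=\mathcal E'$. After $r$ rounds there are at most $96\delta^2+2^{-r}s$ errors. Since the number of errors is an integer, $O(\log n)$ rounds suffice. ■

The lemma applies to any fixed subset of the items, by intersecting its queries with that subset.

*Construction.* Let $\ell=\lfloor L-8\log L\rfloor$, and let $h$ be the power of two in $[L^6(1+\delta)^2,\,2L^6(1+\delta)^2)$. Put
$$n_0=\ell2^{\ell-1}(h-1)\le n/L,\qquad G=\lceil n/n_0\rceil,\qquad p=G(h-1).$$
Pad the data with known zeros to $Gn_0$ items. Arrange them in $\ell$ layers $\mathbf X_1,\dots,\mathbf X_\ell$, each a $2^\ell\times p$ matrix with rows indexed by $\{0,1\}^\ell$. Layer $i$ holds items in the rows whose $i$-th bit is $0$, and is zero elsewhere.

Let $\mathbf F_i$ act by $(\alpha,\beta)\mapsto(\alpha+\beta,\alpha-\beta)$ on each pair of rows that differ only in bit $i$. Then $\mathbf F_i/\sqrt2$ is orthogonal. Define
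$$\mathbf W_{\ell+1}=0,\qquad\mathbf W_i=\mathbf X_i+\mathbf F_i\mathbf W_{i+1}.\tag{2}$$
Each $\mathbf F_1\cdots\mathbf F_{i-1}$ is a tensor product of Hadamard and identity matrices. Hence $\mathbf W_1=\mathbf A\mathbf X$, where $\mathbf X$ stacks all the item-carrying rows and $\mathbf A$ has entries in $\{0,\pm1\}$.

Let $\mathbf H$ be the $p\times Gh$ block-diagonal matrix whose $G$ blocks are the Sylvester–Hadamard matrix of order $h$ with its all-one row removed. With $|\cdot|$ taken entrywise, $\mathbf H\mathbf H^\intercal=h\mathbf I$ and $|\mathbf H|\mathbf H^\intercal=0$. We query the entries of
$$\mathbf Y=\tfrac12\big(\mathbf A\mathbf X\mathbf H+|\mathbf A|\,\mathbf X\,|\mathbf H|\big).$$
Every item has coefficient $0$ or $1$ in every entry, so these are ordinary queries. Their number is
$$T_1=2^\ell Gh\le\frac{2n}\ell\Big(1+\frac1L\Big)\frac h{h-1}.$$
We add the queries of Lemma 4.1 once for each layer and once for the whole data set. The total is $T_1+O(n/L^2)\le T_0$.

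*Decoding.* Since $\frac2h\mathbf Y\mathbf H^\intercal=\mathbf W_1$, the responses give an estimate $\hat{\mathbf W}_1$ with error at most $E$, where
$$E^2=4T_1\delta^2/h=2^{\ell+2}G\delta^2.$$
Note that $E\ge25\delta$ and $4E^2\le16T_1/L^6\le s$.

Suppose $\|\hat{\mathbf W}_i-\mathbf W_i\|\le E$. Rounding $\hat{\mathbf W}_i$ leaves at most $4E^2\le s$ wrong entries. By (2), each item of layer $i$ is the parity of the sum of two entries of $\mathbf W_i$, and different items use disjoint pairs. We therefore obtain layer $i$ with at most $s$ errors. Lemma 4.1 improves this to $\hat{\mathbf X}_i$ with $\|\hat{\mathbf X}_i-\mathbf X_i\|\le10\delta$.

Using the unrounded $\hat{\mathbf W}_i$, set $\hat{\mathbf W}_{i+1}=\mathbf F_i^{-1}(\hat{\mathbf W}_i-\hat{\mathbf X}_i)$. Its error is at most $(E+10\delta)/\sqrt2\le E$, so the induction continues.

At the end there are at most $100\ell\delta^2\le s$ errors. A final use of Lemma 4.1 leaves at most $100\delta^2$. Fast Hadamard transforms give the stated running time. ■

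## V. Achievability via Randomized Querying

In this section we prove Theorem 3.2. Put $\gamma=\epsilon/400$. Choose $A$ large in terms of $\gamma$, and then $C_\epsilon$ large in terms of $A$. Define
$$v=\min\{e^{-80\gamma}k,\ 8\delta^2/A\},\qquad\mu=8\delta^2/v\ge A,\qquad B=\lceil A\mu\rceil,$$
$$s_0=200\delta^2,\qquad K=\min\{n,\lceil3s_0/\gamma^2\rceil\},\qquad\tau_s=\gamma^{-1}\sqrt{s/B},$$
$$\xi=4\gamma\delta/B,\qquad t=4\delta+\xi B=4(1+\gamma)\delta.$$
Since $v\ge k/(25A)\ge C_\epsilon\delta/(25A)$ and $B\le16A\delta^2/v$, we have $B\le v$.

Let $\mathbf S_1,\dots,\mathbf S_R$ be independent $B\times n$ sketch matrices. Each column, independently, has a single uniform sign in a uniformly chosen row. Stack these matrices and divide by $\sqrt R$ to obtain $\Phi$.

**Lemma 5.1:** For some $R=O_\gamma(K\ln(en/K))$, both of the following hold with probability at least $0.995$.

1) $\big|\|\Phi w\|^2-\|w\|^2\big|\le\gamma\|w\|^2$ for all $w\in\mathbb R^n$ with $\|w\|_0\le K$.

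2) For all $s\in[v,s_0]$ and all $z\in\{0,\pm1\}^n$ with $\|z\|_0\le s$,
$$\frac1R\sum_r\big\|\mathbf S_rz-[\mathbf S_rz]_{\tau_s}\big\|^2\le\gamma^2s.$$

Given $\mathcal C\subseteq\{0,\pm1\}^B$, call $g\in\mathbb R^B$ *quiet* if $|\sigma^\intercal g|\le t$ for all $\sigma\in\mathcal C$.

**Lemma 5.2:** There is a random set $\mathcal C$ of size $O_\gamma(\mu e^{(1+\gamma)^3\mu})$ for which every quiet vector has $\ell_1$ norm at most $3At$. With probability at least $0.995$, every quiet $g\in\xi\mathbb Z^B$ also satisfies
$$\|[g]_{2\tau_s}\|\le\sqrt v+\gamma\sqrt s\qquad\text{for all }s\in[v,s_0].\tag{3}$$

Both lemmas are proved in Appendix A. Assume their conclusions.

*Construction.* Use the queries of Theorem 3.1 and the signed queries $\sigma^\intercal\mathbf S_rx$ for all $r\in[R]$ and $\sigma\in\mathcal C$. Since $v\le K=O_\gamma(\mu v)$, the additional cost is
$$2R|\mathcal C|=O_\gamma\big(\mu^2v\ln(en/v)\,e^{(1+\gamma)^3\mu}\big).$$
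Here $v\le k$, $\mu=\max\{e^{80\gamma}\lambda,A\}$ and $e^{83\gamma}\le1+\epsilon/2$. This gives (1).

*Lists.* Let $y_{r,\sigma}$ be the responses to the signed queries, and put
$$\mathcal L_r=\{g\in\xi\mathbb Z^B:\ |\sigma^\intercal g-y_{r,\sigma}|\le t/2\text{ for all }\sigma\in\mathcal C\}.$$
This list contains a grid point nearest to $\mathbf S_rx$, at distance at most $\xi\sqrt B/2\le\gamma\sqrt v$. The difference of any two list elements is quiet.

To compute $\mathcal L_r$, find a real solution of its inequalities by linear programming. Then test all grid points within $\ell_1$ distance $3At$ of that solution. At most $2^{2B+m}$ vectors in $\mathbb Z^B$ have $\ell_1$ norm at most $m$, and $3At/\xi=O_\gamma(B)$. So only $e^{O_\gamma(\mu)}$ points are tested.

*Recoverability.* Let $z=x-\tilde x$ be hidden and put $s=\|z\|_0$. Theorem 3.1 gives $s\le s_0$, and we may assume $s\ge v$. Form the lists for a response admissible for both data sets. They show that each $\mathbf S_rz$ is within $2\gamma\sqrt v$ of a quiet grid point. Clipping is $1$-Lipschitz, so (3) gives $\|[\mathbf S_rz]_{\tau_s}\|\le\sqrt v+3\gamma\sqrt s$. By Lemma 5.1,
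$$(1-\gamma)\sqrt s\le\|\Phi z\|\le\sqrt v+4\gamma\sqrt s.$$
Hence $s\le v/(1-5\gamma)^2\le k$, which proves part 1.

*Decoding.* The following claim describes one iteration.

**Claim 5.1:** Let $s\in[v,s_0]$, and let $x^0\in\{0,1\}^n$ have at most $s$ errors. From $x^0$ and the lists, one can compute in polynomial time a vector $u$ satisfying
$$\sum_{j:\,|u_j-x_j|>\gamma}(u_j-x_j)^2\le\theta_s^2,\qquad\text{where }\theta_s=\sqrt{v/2}+6\gamma\sqrt s.$$

*Proof.* Put $z=x-x^0$ and $\mathcal K_r=\{[g-\mathbf S_rx^0]_{\tau_s}:g\in\mathcal L_r\}$. For real numbers, $|[\alpha]_\tau-[\beta]_\tau|\le\min\{|\alpha-\beta|,2\tau\}$. So by (3), $\mathcal K_r$ has diameter at most $\sqrt v+\gamma\sqrt s$.

By Jung's theorem [20], a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. Approximating the smallest enclosing ball by convex programming gives a point $c_r$ within $\sqrt{v/2}+\gamma\sqrt s$ of every point of $\mathcal K_r$. Thus
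$$\|c_r-[\mathbf S_rz]_{\tau_s}\|\le\sqrt{v/2}+2\gamma\sqrt s.$$
Stack the $c_r$ and divide by $\sqrt R$ to obtain $c$. Part 2 of Lemma 5.1 yields $\|c-\Phi z\|\le\sqrt{v/2}+3\gamma\sqrt s$.

Set $u=x^0+\Phi^\intercal c$, so that
$$u-x=(\Phi^\intercal\Phi-\mathbf I)z+\Phi^\intercal(c-\Phi z).$$
If $|W|\le s/\gamma^2+1$, then $|W\cup\operatorname{supp}z|\le K$. Part 1 of Lemma 5.1 gives
$$\|(u-x)_W\|\le\gamma\sqrt s+(1+\gamma)\big(\sqrt{v/2}+3\gamma\sqrt s\big)\le\theta_s\le\sqrt s.$$
Consequently there cannot be $\lfloor s/\gamma^2\rfloor+1$ coordinates with $|u_j-x_j|>\gamma$. We may therefore take $W$ to be the set of all such coordinates. ■

Start with the estimate of Theorem 3.1 and $s=s_0$. While $s\ge16v$, rounding $u$ to the nearest binary vector leaves at most
$$4\theta_s^2\le4v+288\gamma^2s\le s/2$$
errors. Take this vector as the new $x^0$ and halve $s$.

Once $s<16v$, apply the claim one last time. Let $\bar u_j$ be $(u_j-\gamma)/(1-2\gamma)$ clipped to $[0,1]$. Then $\bar u_j=x_j$ whenever $|u_j-x_j|\le\gamma$. Every other error grows by a factor of at most $1/(1-2\gamma)$. Hence
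$$\|\bar u-x\|^2\le\Big(\frac{1+34\gamma}{1-2\gamma}\Big)^2\frac v2\le(1-\gamma)\frac k2.$$
The next lemma, applied to $\bar u$ and $\mathbf 1-\bar u$, completes the proof of Theorem 3.2. We state it for all alphabets.

**Lemma 5.3:** Given $u^{(1)},\dots,u^{(d)}$ with $\sum_a\|u^{(a)}-x^{(a)}\|^2\le(1-\gamma)k$, one can efficiently draw a data set that has more than $k$ errors with probability at most $e^{-\gamma^2k/2}$.

*Proof.* For item $j$, let $w=(u_j^{(a)})_{a\in[d]}$ and $p_a=\max\{0,1-\|w-\mathbf e_a\|^2\}$, where $\mathbf e_a$ is the $a$-th basis vector. The squared distances from any point to $r$ distinct basis vectors sum to at least $r-1$, the value at their centroid. Hence $\sum_ap_a\le1$.

Output category $a$ with probability at least $p_a$, independently across items. The expected number of errors is at most $\sum_a\|u^{(a)}-x^{(a)}\|^2$. The Chernoff bound finishes the proof. ■

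## VI. Proof of the Lower Bounds

### A. Proof of Theorem 3.3

Put $m=n-k$ and $\rho=1/(4L^2)$. Suppose that $\mathbf Q$ has $T<2m/(L+5\log L)$ rows. We build a hidden vector of weight greater than $k$ from disjoint pieces.

**Claim 6.1:** Every set of $N\ge m$ items supports a vector $z$ with entries in $\{0,\pm1\}$ such that
$$\|z\|_0>\rho N,\qquad\|\mathbf Qz\|_\infty\le w_N:=2\rho\delta m/N.$$

*Proof.* Let $U$ be a uniform binary vector on these items. Put $b=\lfloor w_N\rfloor+1$ and $Z_i=\lfloor q_i^\intercal U/b\rfloor$. Since $b\ge(1+w_N)/2\ge\rho(1+\delta)m/N$,
$$\operatorname{Var}Z_i\le\frac N{2b^2}+\frac12\le8L^42^L(N/m)^3+\frac12.$$
An integer-valued variable has entropy at most $\frac12\log\big(2\pi e(\operatorname{Var}+\frac1{12})\big)$. Thus, for an absolute constant $C$,
$$H(Z_i)\le\tfrac12\big(L+4\log L+C+3\log(N/m)\big)\le\frac N{2m}(L+4\log L+C).$$
Summing over $i$ gives $H(Z_1,\dots,Z_T)\le N(1-1/L)$. So some value of $(Z_1,\dots,Z_T)$ is shared by at least $2^{N/L}$ binary vectors.

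A Hamming ball of radius $\rho N$ has at most $2^{NH_b(\rho)}<2^{2\sqrt\rho N}=2^{N/L}$ points, where $H_b$ is the binary entropy. Two of these vectors are therefore more than $\rho N$ apart. Their difference $z$ satisfies $\|\mathbf Qz\|_\infty\le b-1\le w_N$. ■

Apply the claim repeatedly to the items not yet covered by a support. Let their numbers be $n=N_0>\dots>N_J\ge m>N_{J+1}$. Then $m/N_j\le(1-\rho)^{J-j}$, so $\sum_{j\le J}w_{N_j}\le2\delta$. The sum of the pieces is hidden, and its weight is $n-N_{J+1}>k$. ■

### B. Proof of Theorem 3.4

The following lemma is proved in Appendix B.

**Lemma 6.1:** For each $\epsilon\in(0,1)$ and integer $p\ge1$ there is $c>0$ with the following property. Let $b_1,\dots,b_p\in\{0,\pm1\}^n$ each have $V\ge1$ nonzero entries. Suppose
$$\sqrt V\le\delta\le cV,\qquad T\le cVe^{(1-\epsilon)8\delta^2/V}.$$
Then there is $\chi\in\{\pm1\}^n$ such that every $b_r\circ\chi$ is hidden.

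The hypotheses of Theorem 3.4 force $k\ge4/c^2$, so $k$ is large. Its first assertion follows from the lemma with $p=1$, $V=k+1$, and $\epsilon/2$ in place of $\epsilon$.

For the second assertion, fix a power of two $M\ge8/\epsilon$. Delete the constant column of the Sylvester–Hadamard matrix of order $M$, and repeat each remaining column $\nu=\lfloor2k/(M-1)\rfloor+1$ times. The resulting rows $h_1,\dots,h_M$ have length $N\in(2k,2k+M]$, so $N\le n$. Any two differ in exactly $V=M\nu/2\in(k,(1+\epsilon/2)k]$ places.

Apply the lemma, again with $\epsilon/2$, to the vectors $(h_r-h_{r'})/2$ for $r<r'$. The $M$ data sets $(\mathbf 1+h_r\circ\chi)/2$, padded with zeros, have pairwise hidden differences. Answer each query by the midpoint of its largest and smallest values on these data sets. This response is admissible for all of them.

Each of the $N$ columns is balanced, so every output has average distance at least $N/2>k$ from the $M$ data sets. Every output therefore fails on at least one of them, and some data set has failure probability at least $1/M$. ■

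## VII. Extension

We finish by proving Theorem 3.5. Two reductions connect it to the binary case.

For upper bounds, apply Theorem 3.2 with tolerance $k'$ to each indicator vector, using the same queries for all of them. By Definition 2.1 the matrix is $(dk'/2,\delta)$-recoverable. Lemma 5.3 supplies a decoder with the same tolerance.

For lower bounds, take at most $\lfloor d/2\rfloor$ hidden vectors with disjoint supports, and give each its own pair of categories $(a,a')$. Set $(X_j,\tilde X_j)=(a,a')$ where that vector equals $1$, and $(a',a)$ where it equals $-1$. Let the two data sets agree elsewhere. All indicator differences are hidden, and $d_{\rm data}(X,\tilde X)$ is the total weight of the vectors.

Below, $\gamma>0$ is an arbitrarily small constant and $n$ is large.

*Part 1.* Put $\omega=8\delta^2/\Lambda$. Then $k_0=d\omega/2\le(1-\epsilon)k$, $\delta=o(\omega)$ and $\omega=o(n)$.

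For achievability, leave out $\lfloor k-(1+\gamma)k_0\rfloor$ items. Apply Theorem 3.2 to the rest, with tolerance $k'=(1+\gamma)\omega$ and accuracy parameter $\gamma/2$. The first term of (1) is
$$(2+o(1))\frac{n-k+(1+\gamma)k_0}{\log(n/\delta^2)}.$$
Since $k'\ln(en/k')=O(\delta^2)$, the second term is $O_\gamma(\delta^2e^{(1-\gamma/4)\Lambda})=o(n/\Lambda)$.

For the converse, put $V=\lfloor(1-\gamma)\omega\rfloor$, $P=\lfloor d/2\rfloor-1$ and $k_1=k-PV\ge0$. Suppose
$$T\le(2-\gamma)\frac{n-k_1}{\log(n/\delta^2)}.$$
Theorem 3.3 gives a hidden vector $z_0$ of weight greater than $k_1$. Lemma 6.1, with $p=1$ and accuracy $\gamma/2$, permits at least $cVe^{(1+\gamma/2)\Lambda}\ge n$ rows. Hence every set of $V$ items is the support of a hidden vector.

Choose disjoint sets of size $V$ outside the support of $z_0$. Stop when there are $P$ of them, or when fewer than $V$ items remain. In the first case the total weight, including $z_0$, exceeds $k_1+PV=k$. In the second it exceeds $n-V\ge k$. So $\mathbf Q$ is not recoverable. Finally, $PV\ge(1-2\gamma)k_0-2\omega$ and $n-k\ge\epsilon n$, so the two bounds meet as $\gamma\to0$.

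*Part 2.* Put $k'=2k/d=8\delta^2/\lambda$. Then $\delta=o(k')$ and $k'\to\infty$. We have $T_0\le4n\le4\delta^2e^\lambda$ and $k'\ln(en/k')=O(\delta^2)$. So (1) gives $T_n^*=O_\gamma(\delta^2e^{(1+\gamma)\lambda})$.

For the converse, let $V$ be the least even integer greater than $k'$. Then $k<dV/2\le n$. Suppose $T\le\delta^2e^{(1-2\gamma)\lambda}$, so that Lemma 6.1 applies with accuracy $\gamma$ and $p\le3$. If $d$ is even, take hidden vectors of weight $V$ on $d/2$ disjoint sets.

If $d$ is odd, do this for $(d-3)/2$ pairs, and label the last three categories by $\mathbb Z_3$. Take further disjoint sets $I_0,I_1,I_2$ of size $V/2$, and apply the lemma to $b_a=\mathbf 1_{I_a}-\mathbf 1_{I_{a-1}}$. For $j\in I_a$, set $(X_j,\tilde X_j)=(a,a+1)$ if $\chi_j=1$, and $(a+1,a)$ otherwise. The indicator difference of category $a$ is the hidden vector $b_a\circ\chi$.

In both cases $d_{\rm data}(X,\tilde X)=dV/2>k$, so $\mathbf Q$ is not recoverable. ■

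## Appendix A: Technical Lemmas

### A. Proof of Lemma 5.1

We use Bernstein's inequality [21, Sec. 2.8] in the following form. Suppose $Z\ge0$ and $\mathbb Ee^{Z/4}\le\sqrt2$. Then the mean of $R$ independent copies of $Z$ deviates from $\mathbb EZ$ by more than $\eta\in(0,1)$ with probability at most $2e^{-c\eta^2R}$, where $c>0$ is absolute.

For a unit vector $w$, we have $\mathbb E\|\mathbf S_rw\|^2=1$. Conditionally on the row choices, the coordinates $g_b$ of $\mathbf S_rw$ are Rademacher sums whose variances $\sigma_b^2$ add to $1$. Each one with $\sigma_b>0$ satisfies $\mathbb Ee^{g_b^2/(4\sigma_b^2)}\le\sqrt2$. By convexity, $\mathbb Ee^{\|\mathbf S_rw\|^2/4}\le\sqrt2$.

For part 1, take a $\frac14$-net of size at most $9^K$ in the unit sphere of each of the $\binom nK$ coordinate subspaces. Apply Bernstein's inequality with $\eta=\gamma/2$ and a union bound. This suffices because the norm of a quadratic form is at most twice its largest absolute value on such a net.

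For part 2, monotonicity lets us take $s=\max\{v,\|z\|_0\}$. Since $s\ge B$, each coordinate $g$ of $\mathbf S_rz$ satisfies
$$\mathbb Eg^4\le3(s/B)^2+s/B\le4(s/B)^2.$$
Also $|g-[g]_\tau|\le g^2/(4\tau)$. Hence $Z=\|\mathbf S_rz-[\mathbf S_rz]_{\tau_s}\|^2/s$ has mean at most $\gamma^2/4$, and $Z\le\|\mathbf S_rz\|^2/s$. Apply Bernstein's inequality with $\eta=\gamma^2/2$, and take a union bound over the at most $(2en/K)^K$ choices of $z$. ■

### B. Proof of Lemma 5.2

Let $\sigma$ be a uniform sign vector. We use two classical facts.

- *Kolmogorov's lower bound* [22, Lemma 8.1]. There is $\kappa=\kappa(\gamma)$ such that, if $\|g'\|=b$, $\|g'\|_\infty\le a$, $t\ge\kappa b$ and $b^2\ge\kappa at$, then $\mathbb P(\sigma^\intercal g'>t)\ge e^{-(1+\gamma)t^2/(2b^2)}$.
- *Contraction* [22, Theorem 4.4]. If $|g'_i|\le|g_i|$ for all $i$, then $\mathbb P(|\sigma^\intercal g'|>t)\le2\,\mathbb P(|\sigma^\intercal g|>t)$.

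Split $[B]$ into at most $3A$ groups of size at most $\mu$. Put into $\mathcal C$ every sign pattern on each group, extended by zeros. These at most $3A2^\mu$ vectors force $\|g\|_1\le3At$ for quiet $g$. As counted in Section V, only $e^{O_\gamma(\mu)}$ grid points satisfy this bound.

Fix such a point $g$ that violates (3) for some $s$. Put $a=2\tau_s$ and $b^2=\max\{v,\kappa at\}$. From $\delta^2/B\le v/(8A)$ and $v\le s$, we obtain
$$\kappa at\le\frac{10\kappa s}{\gamma\sqrt{8A}}\le\gamma^2s.$$
Thus $b\le\sqrt v+\gamma\sqrt s<\|[g]_a\|$. Moreover, $t^2\ge2Av$ and $a\le2\sqrt{200}\,\delta/(\gamma A)$, so $t\ge\kappa b$ for large $A$.

Scale $[g]_a$ down to a vector $g'$ of norm $b$. The two facts give
$$\mathbb P(|\sigma^\intercal g|>t)\ge\tfrac12e^{-(1+\gamma)t^2/(2v)}=\tfrac12e^{-(1+\gamma)^3\mu}.$$
Add $O_\gamma(\mu e^{(1+\gamma)^3\mu})$ independent uniform sign vectors to $\mathcal C$. By a union bound, with probability at least $0.995$ no violating grid point remains quiet. ■

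## Appendix B: Proof of Lemma 6.1

Assume $T\ge1$, and discard the coordinates outside the supports of all the $b_r$. Put
$$\gamma=\epsilon/10,\qquad\theta=1+3\gamma,\qquad D=\frac{4\delta}{1+2\gamma},\qquad\beta=\frac D{\theta V}.$$
Choose $\eta$ small in terms of $\gamma$, and then $c$ small in terms of $\eta,\gamma,p$. The hypotheses give $\beta\le4c$ and $V\ge c^{-2}$.

Let $a_1,\dots,a_m$ be the $m=2pT$ vectors $\pm(2q_i-\mathbf 1)\circ b_r$. For $w$ with coordinates in $[-1,1]$, define
$$Y_i(w)=\beta a_i^\intercal w+\frac{\theta\beta^2}2\sum_ja_{ij}^2(1-w_j^2),\qquad\Psi(w)=\sum_ie^{Y_i(w)}.$$
Consider the set of such $w$ with $\Psi(w)\le\Psi(0)$, all $a_i^\intercal w\le D$, and all $b_r^\intercal w=0$. It is compact and contains $0$. Choose $w$ in it with maximal Euclidean norm.

Call $i$ *tight* if $a_i^\intercal w=D$. A tight index contributes at least $e^{\beta D}$ to $\Psi(w)$. The number of tight indices is therefore at most
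$$\Psi(0)e^{-\beta D}=me^{-D^2/(2\theta V)}\le me^{-(1-\epsilon)8\delta^2/V}\le2pcV.$$

Let $F=\{j:|w_j|<1\}$ and $f=|F|$. We claim that $f<\eta V$. Suppose otherwise. The vectors supported on $F$ that are orthogonal to all tight $a_i$, to all $b_r$, and to $\nabla\Psi(w)$ form a space $\mathcal U$ of dimension at least
$$f-2pcV-p-1\ge(1-\gamma)f.$$
On the coordinates in $F$, the Hessian of $\Psi$ is $\mathbf G-\theta\Gamma$. Here $\mathbf G=\sum_ie^{Y_i}\nabla Y_i\nabla Y_i^\intercal$, and $\Gamma$ is diagonal with $\Gamma_{jj}=\beta^2\sum_ie^{Y_i}a_{ij}^2>0$.

Since $|\partial_jY_i|\le\beta(1+\theta\beta)|a_{ij}|$, the positive semidefinite matrix $\Gamma^{-1/2}\mathbf G\Gamma^{-1/2}$ has trace at most $(1+\theta\beta)^2f$. Averaging over an orthonormal basis of $\Gamma^{1/2}\mathcal U$ gives a nonzero $u\in\mathcal U$ with
$$u^\intercal\mathbf Gu\le\frac{(1+\theta\beta)^2}{1-\gamma}\,u^\intercal\Gamma u<\theta\,u^\intercal\Gamma u.$$
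The last inequality holds because $\theta(1-\gamma)>1$ and $\beta$ is small.

Along $u$, the function $\Psi$ has zero first derivative and negative second derivative. Hence both $w+\zeta u$ and $w-\zeta u$ are feasible for small $\zeta>0$. One of them has larger norm than $w$, a contradiction. This proves the claim.

It remains to round the coordinates in $F$. Spencer's theorem [13] and the rounding theorem of [23] together give the following statement. For any $m'\times f$ matrix $\mathbf M$ with entries in $[-1,1]$ and any $w'\in[-1,1]^f$, there is a sign vector $\chi'$ with
$$\|\mathbf M(\chi'-w')\|_\infty\le C\sqrt{f\ln(2+m'/f)},$$
where $C$ is absolute. The right-hand side increases with $f$.

If $F$ is nonempty, apply this to the restrictions of the $a_i$ and $b_r$ to $F$, so that $m'\le3pT\le Ve^{8\delta^2/V}$. Since $V\le\delta^2$, rounding changes each inner product by at most
$$C\sqrt{\eta V\big(\ln(3/\eta)+8\delta^2/V\big)}\le C\delta\sqrt{\eta(\ln(3/\eta)+8)}\le\gamma D.$$
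We obtain a sign vector $\chi$ with $|a_i^\intercal\chi|\le(1+\gamma)D$ and $|b_r^\intercal\chi|\le\gamma D$. For every query $q_i$ and every $r$,
$$|q_i^\intercal(b_r\circ\chi)|=\tfrac12\big|((2q_i-\mathbf 1)\circ b_r)^\intercal\chi+b_r^\intercal\chi\big|\le\tfrac12(1+2\gamma)D=2\delta.\qquad■$$
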